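# One $H_k$-GenEO coarse space for a whole band of wavenumbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_k$-GenEO coarse space of Dolean, Fry, Graham and Langer for the Dirichlet Helmholtz problem is built from local eigenproblems that contain the wavenumber $k$. We ask whether the space computed at $k$ can be kept when the equation is solved at a lower wavenumber $\kappa$. The answer depends on the coarse decomposition.

Suppose that it consists of $d+1$ staggered partitions into cubes of side $H\gtrsim1/k$, and that the local solves use generously overlapping subdomains whose diameter is a small multiple of $1/k$. Then, for any fixed positive eigenvalue tolerance, GMRES with the two-level additive Schwarz preconditioner converges at a uniform rate for all $\kappa\in[0,k]$ outside a set of measure $O(k^7e^{-ckH})$. The coefficient need only be measurable, bounded and uniformly positive; the constants depend on its contrast. With Lipschitz weights, a mesh resolving the subdomains and a tolerance below $(d+1)^2$, the coarse dimension is $O(k^d)$. On the unit cube the exponential order in $kH$ is optimal for keeping the spectrum in the right half-plane with $O((kH)^d)$ coarse functions per subdomain.

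A single partition with minimal overlap behaves differently. For the Laplacian on a cube cut into slabs that are wide compared with the wavelength, a tolerance below one and a fine mesh, it fails to keep the spectrum in the right half-plane at almost every $\kappa\in[k/2,\,k-Ck^{3/4}]$.

**MSC Classes:** 65N22, 65N55, 65F10

## 1 Introduction

We study two-level Schwarz preconditioners for finite element discretisations of the family of problems

$$-\operatorname{div}(A\nabla u)-\kappa^2u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0\le\kappa\le k, \tag{1.1}$$

where $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron. Such families arise whenever a frequency response is computed. A spectral coarse space requires an eigensolve on every subdomain, and one would like to do this only once for the whole family.

**Aim of the paper and literature review.** GenEO coarse spaces were introduced in [17] for positive definite problems and applied to indefinite ones in [2], with eigenproblems that are still semidefinite. Dolean, Fry, Graham and Langer [5] put the Helmholtz operator itself into the eigenproblem and kept every eigenfunction whose eigenvalue lies below a tolerance $\tau>0$. They also posed the eigenproblems on a coarser decomposition than the local solves. The resulting $H_k$-GenEO space depends on $k$. Our question is whether it has to be rebuilt when the wavenumber changes.

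The analysis of [5], and its revision by Chaumont-Frelet, Dolean, Fry, Graham and Langer [3], concern one wavenumber. So do spaces made of local Helmholtz solutions, such as [12]. Piecewise polynomial coarse spaces [7, 8] do not contain the wavenumber, but their theory uses smoothness of the data, and it requires a growing degree or more than $O(k^d)$ functions. We know of no earlier result on using an $H_k$-GenEO space away from the wavenumber at which it was computed.

The closest ideas come from eigenvalue computation. Lin [11] approximates a spectral slice of a sparse matrix by eigenvectors of overlapping submatrices, using the decay of matrix functions [1]. We apply that principle to the $H_k$-GenEO pencil, whose associated operator is neither sparse nor uniformly bounded. The decay is obtained from an additive Schwarz iteration, following Kornhuber and Yserentant [10]. A different local construction for an interval of Laplace eigenvalues is given in [9]. The limit space in our negative result is a frequency-shifted Craig–Bampton space [4, 16].

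**The main results of this paper.** Let $H^f$ be the diameter of the subdomains used for the local solves, and $C_{\rm stab}$ the stability constant of the problem.

- In [5, Theorem 3.1], robust convergence at $\kappa=k$ is stated under
$$H^f\lesssim k^{-1}\qquad\text{and}\qquad \tau\gtrsim(1+C_{\rm stab})^2k^2. \tag{1.2}$$
- In [3], the same conditions are obtained for meshes with $h\sim k^{-1}$. The experiments there suggest that a constant $\tau$ suffices at $\kappa=k$.

The theory of [5] does not settle our question. For $k\ge1$ its hypothesis makes the constant in the approximation estimate [5, (3.10)] less than one, and such an estimate forces the coarse space to be the whole finite element space.

We keep $\tau$ fixed and exploit the freedom of the second decomposition. Suppose that each point of $\Omega$ lies at depth $\delta$ inside a region where one of the partition of unity weights has a fixed positive value. Theorem 3.1 gives a uniform GMRES rate at every $\kappa\in[0,k]$ for which

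$$H^f\lesssim k^{-1}\qquad\text{and}\qquad \delta\gtrsim H^f\log\bigl(2N/\beta(\kappa)\bigr). \tag{1.3}$$

Here $N$ is the number of coarse subdomains and $\beta(\kappa)$ is the discrete inf-sup constant. The fine decomposition must split the $k$-weighted energy norm stably, and the contrast of $A$ enters through that splitting constant.

Staggered partitions have the required property (Corollary 3.2). An ordinary partition with minimal overlap does not, and Theorem 3.3 shows that reuse then fails in a model problem. Proposition 3.4 shows in what sense the logarithm in (1.3) is necessary. We count iterations only and do not study the cost of the coarse solve.

## 2 Background

### 2.1 Problem formulation and discretisation

Let $A$ be measurable and symmetric, with $|\xi|^2\le A\xi\cdot\xi\le a_{\max}|\xi|^2$. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and set

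$$a(u,v)=\int_\Omega A\nabla u\cdot\nabla v,\qquad b_\kappa(u,v)=a(u,v)-\kappa^2(u,v),\qquad (u,v)_{1,k}=a(u,v)+k^2(u,v).$$

A domain in the subscript restricts the integrals. The norm $\|\cdot\|_{1,k}$ always uses the top wavenumber $k$.

Let $V^h\subset H^1_0(\Omega)$ be a Lagrange finite element space on a simplicial mesh of size $h$, with nodes $x_l\in\Omega$ and nodal basis $\phi_l$. The discrete problem is to find $u\in V^h$ with $b_\kappa(u,v)=(f,v)$ for all $v\in V^h$.

Let $\omega_j^2$ be the eigenvalues of $a$ on $V^h$ relative to $(\cdot,\cdot)$. Define the operator $X(\kappa)$ on $V^h$ by $(X(\kappa)u,v)_{1,k}=b_\kappa(u,v)$, and put $X=X(k)$. These operators are self-adjoint and have common eigenvectors. Their eigenvalues $(\omega_j^2-\kappa^2)/(\omega_j^2+k^2)$ lie in $(-1,1)$. The inf-sup constant of $b_\kappa$ is

$$\beta(\kappa)=\min_j\frac{|\omega_j^2-\kappa^2|}{\omega_j^2+k^2}.$$

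If the discrete solution satisfies $\|u\|_{1,k}\le C_{\rm stab}\|f\|$ for all $f$, then $1/\beta(\kappa)\le1+2kC_{\rm stab}$.

### 2.2 Domain decomposition

The fine subdomains $\Omega^f_j$ are unions of elements and have diameter at most $H^f$. Each element lies in at most $\Lambda$ of them. Put $V_j^f=V^h\cap H^1_0(\Omega_j^f)$.

**Assumption 2.1.** We have $\Lambda(kH^f)^2\le\frac12$. There is $C_f\ge1$ such that every $v\in V^h$ can be written as $v=\sum_jv_j$ with $v_j\in V_j^f$ and

$$\sum_j\|v_j\|_{1,k}^2\le C_f\|v\|_{1,k}^2 .$$

We write $\rho=1/(\Lambda C_f)$. The splitting holds when the fine cover carries a partition of unity $\psi_j$ with $|\nabla\psi_j|\le C'k$: take for $v_j$ the interpolant of $\psi_jv$. Then $C_f$ depends only on $C'$, $\Lambda$, $a_{\max}$, the polynomial degree and the shape regularity.

Let $V_0\subset V^h$ be a coarse space. Let $T_j$ and $T_0$ be the $b_\kappa$-orthogonal projections onto $V_j^f$ and $V_0$, when they exist. The two-level additive Schwarz preconditioned operator is

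$$T=T_0+S,\qquad S=\sum_jT_j .$$

As in [5], GMRES minimises the preconditioned residual in $\|\cdot\|_{1,k}$. The projections depend on $\kappa$, but the space $V_0$ will not.

Let $n(\kappa)$ and $n_0(\kappa)$ be the numbers of negative eigenvalues of $b_\kappa$ on $V^h$ and on $V_0$. The number of negative directions that the coarse space misses is

$$\nu(\kappa)=n(\kappa)-n_0(\kappa)\ge0 .$$

### 2.3 The $H_k$-GenEO coarse space

The coarse subdomains $\Omega_i^c$, $i=1,\dots,N$, are unions of elements, and $\widetilde V_i$ is the space of restrictions of $V^h$ to $\Omega_i^c$. Choose weights $\chi_{i,l}\ge0$ with $\sum_i\chi_{i,l}=1$, such that $\chi_{i,l}=0$ unless $\operatorname{supp}\phi_l\subset\overline{\Omega_i^c}$. Set

$$\Xi_iv=\sum_l\chi_{i,l}\,v(x_l)\phi_l,\qquad V_i=\Xi_i\widetilde V_i\subset V^h,\qquad b_i=b_{k,\Omega_i^c}.$$

In [5] the nonzero weights are $1/\mu_l$, where $\mu_l$ counts the subdomains to which the node $x_l$ is internal. As in [3, Theorem 2.9], we assume that $b_i$ is positive definite on $\ker\Xi_i$. This is verified in each example below.

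**Definition 2.2 ([5]).** Consider the eigenproblems

$$b_i(p,v)=\lambda\,(\Xi_ip,\Xi_iv)_{1,k}\qquad\text{for all }v\in\widetilde V_i. \tag{2.1}$$

For $\tau>0$, let $Z_i$ be the span of the functions $\Xi_ip$ with $\lambda<\tau$. The $H_k$-GenEO coarse space is $V_0=Z_1+\dots+Z_N$.

It is useful to write (2.1) in operator form. The map $\Xi_i$ is a bijection from the $b_i$-orthogonal complement of $\ker\Xi_i$ onto $V_i$. Call its inverse $\mathcal E_i$, and define $X_i:V_i\to V_i$ by

$$(X_iq,\Xi_iv)_{1,k}=b_i(\mathcal E_iq,v)\qquad\text{for all }v\in\widetilde V_i. \tag{2.2}$$

Then $X_i$ is self-adjoint and its eigenpairs are the $(\lambda,\Xi_ip)$. Thus $Z_i$ is its spectral subspace for $(-\infty,\tau)$.

Suppose that $z\in V^h$ and that $\chi_{i,l}=\theta>0$ at all nodes in $\operatorname{supp}z$. Then $\Xi_iz=\theta z$, and $q=\theta\mathcal E_iq$ on $\operatorname{supp}z$. Hence $z\in V_i$, and (2.2) gives

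$$\theta^2(X_iq,z)_{1,k}=b_k(q,z)\qquad\text{for all }q\in V_i. \tag{2.3}$$

**Definition 2.3.** The weights have *plateaus of height $\theta>0$ and depth $\delta>0$* if for every $x\in\Omega$ there is an $i$ such that $\chi_{i,l}=\theta$ whenever $|x_l-x|<\delta$. We denote by $G_i$ the set of points $x$ for which the index $i$ has this property.

**Example 2.4 (Staggered cubes).** Take linear elements on a shape regular mesh, and let $(2d+2)/k\le H\le1$. Shift the grid of half-open cubes of side $H$ by $\frac{mH}{d+1}(1,\dots,1)$ for $m=0,\dots,d$. Let $Q_i$ run through the cubes of all $d+1$ grids, and put $\theta=1/(d+1)$. We consider two choices of weights, discarding cubes whose weights all vanish.

(a) *Sharp weights.* Let $\chi_{i,l}=\theta$ for $x_l\in Q_i$ and $\chi_{i,l}=0$ otherwise. Let $\Omega^c_i$ be the union of the supports of the $\phi_l$ with $x_l\in Q_i$. On the standard uniform triangulation of a box these are exactly the weights $1/\mu_l$ of [5].

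(b) *Lipschitz weights.* Let $\chi_{i,l}=\chi_i(x_l)$, where $\chi_i(x)$ is $\theta$ times the mean of $1_{Q_i}$ over the cube of side $1/k$ centred at $x$. Let $\Omega_i^c=Q_i^+\cap\Omega$, where $Q_i^+=\{\chi_i>0\}$ is a cube of side $H+1/k$. Here the mesh is assumed to resolve $\Omega^c_i$.

**Lemma 2.5.** *In Example 2.4, let $kh$ be below a sufficiently small absolute constant. Then $b_i$ is positive definite on $\ker\Xi_i$, and the weights have plateaus of height $\theta$ and depth $H/(4d+4)$.*

*If moreover $\tau<(d+1)^2$, then in case (b)*

$$\dim Z_i\le C(kH)^d,\qquad \dim V_0\le Ck^d,$$

*and in case (a), on quasi-uniform meshes, $\dim V_0\le C(k^d+h^{1-d}/H)$. The constant depends only on $\tau$, $a_{\max}$, $\Omega$ and the mesh regularity.*

*Proof.* A function in $\ker\Xi_i$ vanishes at a vertex of every element in case (a). In case (b) its zero extension to $Q_i^+$ vanishes at distance more than $h$ from $\partial Q_i^+$. In both cases $\|v\|_{\Omega_i^c}\le Ch\|\nabla v\|_{\Omega_i^c}$, which gives definiteness.

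Fix $x\in\Omega$. In each coordinate direction, at most one of the grids has a plane at distance less than $H/(2d+2)$ from $x$. There are $d$ directions and $d+1$ grids, so $x$ lies at depth at least $H/(2d+2)$ in some $Q_i$. Since $1/(2k)\le H/(4d+4)$, the plateau property follows in both cases.

Every $p\in\mathcal E_iZ_i$ satisfies $b_i(p,p)\le\tau\|\Xi_ip\|_{1,k}^2$, and therefore

$$\|p\|_{1,k,\Omega_i^c}\le\sqrt\tau\,\|\Xi_ip\|_{1,k}+\sqrt2\,k\|p\|_{\Omega_i^c}. \tag{2.4}$$

In case (b) we have $0\le\chi_i\le\theta$ and $|\nabla\chi_i|\le Ck$. Freezing $\chi_i$ on each element and using an inverse inequality gives

$$\|\Xi_ip\|_{1,k}\le\theta\|p\|_{1,k,\Omega_i^c}+Ck\|p\|_{\Omega_i^c}.$$

As $\theta\sqrt\tau<1$, (2.4) yields $\|\nabla p\|_{\Omega_i^c}\le Ck\|p\|_{\Omega_i^c}$. The min–max principle for the Neumann Laplacian on $Q_i^+$ now gives $\dim Z_i\le C(kH)^d$.

In case (a), the $p$ that vanish at the nodes outside $Q_i$ form a subspace of codimension at most $C(H/h)^{d-1}$. They satisfy $\Xi_ip=\theta p$, so the same argument applies to them on a cube of side $H+2h$. Finally, $N\le CH^{-d}$. ∎

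## 3 Statement of the main results and theoretical tools

We first state the results and then collect the lemmas that their proofs require.

**Theorem 3.1 (One coarse space for the whole band).** *Let Assumption 2.1 hold. Let $V_0$ be the space of Definition 2.2, computed at wavenumber $k$ with any tolerance $\tau>0$, and let the weights have plateaus of height $\theta$ and depth $\delta$. Set*

$$s=\min\{1,\tau\theta^2\},\qquad \varepsilon=5\sqrt{N/\rho}\;\exp\Bigl(-\frac{s\rho^2\,\delta}{144\,H^f}\Bigr).$$

*Let $\kappa\in[0,k]$ satisfy*

$$\beta(\kappa)\ge3\varepsilon/\sqrt s. \tag{3.1}$$

*Then the local and coarse problems are uniquely solvable, $\nu(\kappa)=0$, and the spectrum of $T$ lies in the open right half-plane. The GMRES residuals satisfy*

$$\|r^{(m)}\|_{1,k}\le C_*\,q_*^{\,m}\,\|r^{(0)}\|_{1,k}, \tag{3.2}$$

*where $C_*$ and $q_*<1$ depend only on $s$, $\Lambda$ and $C_f$.*

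**Corollary 3.2.** *Let Assumption 2.1 hold, let $\tau>0$, and use either choice in Example 2.4, with $kh$ as in Lemma 2.5. Then the conclusions of Theorem 3.1 hold for all $\kappa\in[0,k]$ outside a set of measure at most $Ck^7e^{-ckH}$. For each $p\ge1$, they hold for every $\kappa\in[0,k]$ with $\beta(\kappa)\ge k^{-p}$ as soon as $kH\ge Cp\log k$. The constants depend only on $\tau$, $\Lambda$, $C_f$ and $\Omega$.*

*Proof.* Since $N\le Ck^d$ and $1/H^f\ge k$, the right-hand side $\beta_0$ of (3.1) is at most $Ck^{d/2}e^{-ckH}$. This proves the second claim.

For the first we may assume $\beta_0\le\frac12$. If (3.1) fails, there is a $j$ with $\omega_j^2<3k^2$ and $|\omega_j-\kappa|<4\beta_0k^2/\omega_j$. Comparison with the Dirichlet Laplacian on a cube containing $\Omega$ shows that $\omega_j\ge c$ and that at most $Ck^d$ indices have $\omega_j^2<3k^2$. The exceptional set therefore has measure at most $Ck^{d+2}\beta_0$, and $3d/2+2\le7$. ∎

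We compare this with an ordinary decomposition. Let $\Omega=(0,1)^d$ and $A=I$, and cut $\Omega$ into $N\ge2$ slabs

$$D_i=((i-1)H,\,iH)\times(0,1)^{d-1},\qquad H=1/N .$$

Use linear elements on standard uniform (Kuhn) triangulations that resolve the slabs. Let $\Omega_i^c$ be $D_i$ extended by one layer of elements. The weights of [5] are then $1$ inside $D_i$ and $\frac12$ on the interfaces.

**Theorem 3.3 (Failure for a single partition).** *In this setting let $0<\tau<1$. There are $c,C>0$, depending only on $\tau$, with the following property. Suppose that $kH\ge C$, that $\kappa^2\notin\pi^2\mathbb N$, and that*

$$k/2\le\kappa\le k-Ck^{3/4}H^{1/4}. \tag{3.3}$$

*Put $\zeta=N(1-\kappa/k)^2$. Then there is $h_1=h_1(k,\kappa,N,\tau)>0$ such that, for $h<h_1$,*

$$\nu(\kappa)\ge c\,k^{d-1}\min\{\zeta,\zeta^d\}>0. \tag{3.4}$$

*For every fine decomposition satisfying Assumption 2.1, either the coarse problem is singular or $T$ has exactly $\nu(\kappa)$ eigenvalues with negative real part.*

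For a fixed ratio $\kappa/k$, the bound (3.4) is of order $Nk^{d-1}$. Theorem 3.3 rules out coercivity of $T$ in every inner product, but it is not a lower bound for GMRES iteration counts. Two staggered families of slabs of the same width, with sharp weights, have plateaus of height $\frac12$ and depth $H/4$, so Theorem 3.1 applies to them.

The next result concerns arbitrary coarse spaces.

**Proposition 3.4 (Optimality of the exponential order).** *Let $\Omega=(0,1)^d$, $A=I$ and $C_0\ge1$, and use shape regular meshes. There are $c,C>0$, depending only on $C_0$, such that the following holds for $1/k\le H\le c$. If the restrictions of $V_0\subset V^h$ to $(0,H)^d$ form a space of dimension less than $(C_0kH)^d$ for each $h$, then*

$$\liminf_{h\to0}\,\bigl|\{\kappa\in[0,k]:\nu(\kappa)>0\}\bigr|\ge c\,k^{-5}e^{-CkH}.$$

By Lemma 2.5, Example 2.4(b) with $\tau<(d+1)^2$ belongs to this class. To reduce the measure to $k^{-p}$ with $p>5$ and $k$ large, subdomains of size $k^{-1}\log k$ are thus necessary within the class, and by Corollary 3.2 they are sufficient. The order $k^d$ of the dimension is also optimal on fine meshes, because $\nu(\kappa)=0$ requires $\dim V_0\ge n(\kappa)$.

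### 3.1 Properties of the $H_k$-GenEO coarse space

In Sections 3.1 and 3.2 we use the setting of Theorem 3.1. Distances and orthogonal projections refer to $\|\cdot\|_{1,k}$, and spaces are complexified where needed. Let

$$M=\lceil\delta/H^f\rceil-2,\qquad \gamma=\rho/3,\qquad L=3/\rho .$$

The first lemma shows that the local and global operators generate almost the same evolution from data deep inside a plateau. It needs no bound on $X_i$.

**Lemma 3.5.** *Suppose that $M\ge0$. Let $g\in V^h$ be supported within distance $H^f$ of $G_i$, and put $Y=\theta^2X_i$. Then $g\in V_i$ and*

$$\|e^{\mathrm itX}g-e^{\mathrm itY}g\|_{1,k}\le3e^{L|t|-\gamma M}\|g\|_{1,k}\qquad\text{for all }t\in\mathbb R .$$

*Proof.* For $m\ge0$, let $U_m$ consist of the functions in $V^h$ supported within distance $(m+1)H^f$ of $G_i$. Define a norm on $V^h$ by

$$\|v\|_\gamma=\inf\Bigl\{\sum_me^{\gamma m}\|v_m\|_{1,k}:\ v=\sum_mv_m,\ v_m\in U_m\Bigr\}.$$

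Then $\|g\|_\gamma=\|g\|_{1,k}$ and $\operatorname{dist}(v,U_M)\le e^{-\gamma M}\|v\|_\gamma$. If an operator maps each $U_m$ into $U_{m+1}$, its operator norm for $\|\cdot\|_\gamma$ is at most $e^\gamma\le1+\rho/2$ times its operator norm for $\|\cdot\|_{1,k}$.

Let $P=\sum_jP_j$, where $P_j$ is the orthogonal projection onto $V_j^f$. Assumption 2.1 and finite overlap give $C_f^{-1}\le P\le\Lambda$. If $v$ vanishes on $\Omega_j^f$, then $P_jv=0$ and $P_jXv=0$. Hence $I-P/\Lambda$ and $PX/\Lambda$ map $U_m$ into $U_{m+1}$, and

$$\|I-P/\Lambda\|_\gamma\le(1+\rho/2)(1-\rho)\le1-\rho/2,\qquad \|PX/\Lambda\|_\gamma\le\tfrac32 .$$

The identity $X=(I-P/\Lambda)X+PX/\Lambda$ now gives $\|X\|_\gamma\le L$. So $u(t)=e^{\mathrm itX}g$ satisfies $\|u(t)\|_\gamma\le e^{L|t|}\|g\|_{1,k}$.

Let $\Pi$ and $\Pi_i$ be the orthogonal projections onto $U_M$ and $V_i$. Since $(M+1)H^f<\delta$, identity (2.3) applies to every $z\in U_M$. It shows that $U_M\subset V_i$ and that $Yz=\Pi_iXz$ for such $z$. Consequently

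$$\Bigl(\frac{d}{dt}-\mathrm iY\Bigr)\Pi u=\mathrm i\,\Pi_i\bigl(X(I-\Pi)u-(I-\Pi)Xu\bigr).$$

The right-hand side has norm at most $(1+L)e^{L|t|-\gamma M}\|g\|_{1,k}$. As $e^{\mathrm itY}$ is unitary and $\Pi u(0)=g$, Duhamel's formula gives

$$\|\Pi u(t)-e^{\mathrm itY}g\|_{1,k}\le(1+1/L)\,e^{L|t|-\gamma M}\|g\|_{1,k}.$$

Adding $\|(I-\Pi)u(t)\|_{1,k}\le e^{L|t|-\gamma M}\|g\|_{1,k}$ finishes the proof. ∎

It follows that $V_0$ nearly contains all global modes up to a frequency somewhat above $k$.

**Lemma 3.6 (Approximation of the low spectrum).** *Let $E$ be the spectral projection of $X$ for $[-1,s/2]$. Then $\operatorname{dist}(u,V_0)\le\varepsilon\|u\|_{1,k}$ for every $u$ in the range of $E$.*

*Proof.* We may assume $\varepsilon<1$. Set

$$t_*=\frac{\gamma M}{2L},\qquad y=\frac{st_*}{8}=\frac{s\rho^2M}{144},\qquad \sigma^2=\frac{s}{4t_*}.$$

Since $M\ge\delta/H^f-2$, we have $4\sqrt{N/\rho}\,e^{-y}\le\varepsilon$. In particular $y>1$ and $M>0$.

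Let $F$ be the convolution of the indicator function of $[-2,3s/4]$ with the centred Gaussian density of variance $\sigma^2$. The parameters are chosen so that $s^2/(32\sigma^2)=\sigma^2t_*^2/2=y$. The Gaussian tail bound gives

$$|1-F|\le e^{-y}\ \text{ on }[-1,s/2],\qquad |F|\le e^{-y}\ \text{ on }[s,\infty). \tag{3.5}$$

Moreover $F(x)=\frac1{2\pi}\int\widehat F(t)e^{\mathrm itx}\,dt$, with $|\widehat F(t)|\le\min\{3,2/|t|\}\,e^{-\sigma^2t^2/2}$.

Let $g$ and $Y$ be as in Lemma 3.5, with $\|g\|_{1,k}=1$. Use that lemma for $|t|\le t_*$ and unitarity for $|t|>t_*$. This gives

$$\|F(X)g-F(Y)g\|_{1,k}\le\frac{9}{\pi L}e^{-Lt_*}+\frac4\pi\int_{t_*}^\infty e^{-\sigma^2t^2/2}\,\frac{dt}t\le e^{-y}+\frac{2}{\pi y}e^{-y}\le2e^{-y}.$$

On the orthogonal complement of $Z_i$ in $V_i$ we have $Y\ge s$. By (3.5), $F(Y)g$ is therefore within $e^{-y}$ of $Z_i$. Hence $\operatorname{dist}(F(X)g,V_0)\le3e^{-y}$.

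Now split $u=\sum_jv_j$ as in Assumption 2.1. Assign each $j$ to one index $i$ for which $\Omega_j^f$ meets $G_i$, and let $g_i$ be the sum of the $v_j$ assigned to $i$. Each $g_i$ is supported within $H^f$ of $G_i$. Finite overlap and the Cauchy–Schwarz inequality give $\sum_i\|g_i\|_{1,k}\le\sqrt{N/\rho}\,\|u\|_{1,k}$. Writing

$$u=(I-F(X))u+\sum_iF(X)g_i$$

and using (3.5) for the first term, we obtain

$$\operatorname{dist}(u,V_0)\le\bigl(1+3\sqrt{N/\rho}\bigr)e^{-y}\|u\|_{1,k}\le\varepsilon\|u\|_{1,k}. \qquad∎$$

### 3.2 Existence of $T_0$

Define $W=\{w\in V^h: b_\kappa(w,v)=0\text{ for all }v\in V_0\}$. The next lemma is a spectral form of Schatz's argument [15], in which only the low spectrum has to be approximated.

**Lemma 3.7.** *If $\kappa\in[0,k]$ satisfies (3.1), then $b_\kappa(w,w)\ge\frac s3\|w\|_{1,k}^2$ for all $w\in W$. In particular $T_0$ exists and $\nu(\kappa)=0$.*

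*Proof.* Let $w\in W$ and $u=EX(\kappa)w$. Since $X(\kappa)w$ is orthogonal to $V_0$, Lemma 3.6 gives

$$\|u\|_{1,k}^2=(X(\kappa)w,u)_{1,k}\le\varepsilon\|w\|_{1,k}\|u\|_{1,k}.$$

The projection $E$ commutes with $X(\kappa)$, so $\beta(\kappa)\|Ew\|_{1,k}\le\|u\|_{1,k}$. By (3.1), $\|Ew\|_{1,k}^2\le\frac s9\|w\|_{1,k}^2$. Because $\kappa\le k$,

$$b_\kappa(w,w)\ge b_k(w,w)\ge\frac s2\|w-Ew\|_{1,k}^2-\|Ew\|_{1,k}^2\ge\Bigl(\frac s2-\frac32\cdot\frac s9\Bigr)\|w\|_{1,k}^2=\frac s3\|w\|_{1,k}^2 .$$

Thus $V_0\cap W=\{0\}$ and $V^h=V_0\oplus W$. This sum is $b_\kappa$-orthogonal and $b_\kappa$ is positive on $W$, so $n(\kappa)=n_0(\kappa)$. ∎

### 3.3 Solvability of the local problems and the spectrum of $T$

In this subsection $V_0$ is arbitrary, $0\le\kappa\le k$, and Assumption 2.1 holds. For $v\in V_j^f$, the Friedrichs inequality $\|v\|\le H^f\|\nabla v\|/\sqrt2$ gives $k^2\|v\|^2\le a(v,v)/(4\Lambda)$. Hence

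$$k^2\|v\|^2\le\frac{b_\kappa(v,v)}{3\Lambda},\qquad \tfrac12\|v\|_{1,k}^2\le b_\kappa(v,v)\le\|v\|_{1,k}^2 .$$

So the $T_j$ exist and the one-level preconditioner is positive definite. It defines an inner product $\langle\cdot,\cdot\rangle$ on $V^h$, with norm $|\cdot|$, such that

$$\langle Su,v\rangle=b_\kappa(u,v),\qquad |u|^2=\min\Bigl\{\sum_jb_\kappa(v_j,v_j):\ u=\sum_jv_j,\ v_j\in V_j^f\Bigr\}.$$

The second formula is the additive Schwarz lemma [18, Chapter 2]. Finite overlap gives $k^2\|u\|^2\le\frac13|u|^2$. Together with Assumption 2.1 it also gives

$$\frac1{2\Lambda}\|u\|_{1,k}^2\le|u|^2\le C_f\|u\|_{1,k}^2,\qquad -\tfrac13|u|^2\le\langle Su,u\rangle\le2\Lambda|u|^2. \tag{3.6}$$

**Lemma 3.8.** *Let $b_\kappa$ be nondegenerate on $V^h$ and on $V_0$. Put $Q=I-T_0$ and*

$$[u,v]=\langle Su,Sv\rangle+b_\kappa(Qu,Qv).$$

*Then*

$$[Tu,u]=\langle(I+S)Su,Su\rangle\ge\tfrac23|Su|^2. \tag{3.7}$$

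*The operator $T$ has no eigenvalue on the imaginary axis and exactly $\nu(\kappa)$ eigenvalues with negative real part, counted with algebraic multiplicity.*

*Proof.* We have $T=I+S-Q$ and $QT=QS$. Since $Q$ is the $b_\kappa$-orthogonal projection onto $W$,

$$b_\kappa(QTu,Qu)=b_\kappa(Su,Qu)=\langle Su,SQu\rangle .$$

On the other hand, $\langle STu,Su\rangle=\langle(I+S)Su,Su\rangle-\langle SQu,Su\rangle$. Adding the two identities and using (3.6) proves (3.7).

Let $S_W$ be the compression of $S$ to $W$ for $\langle\cdot,\cdot\rangle$. It is invertible and has $\nu(\kappa)$ negative eigenvalues, all in $[-\frac13,0)$. Let $J$ equal $S_W^{-1}$ on $W$ and zero on its orthogonal complement. Then $Q=JS$, so $[u,v]=\langle(I+J)Su,Sv\rangle$. The negative eigenvalues of $J$ are at most $-3$, and $S$ is invertible. Hence $[\cdot,\cdot]$ is nondegenerate and has exactly $\nu(\kappa)$ negative eigenvalues.

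We now apply the inertia theorem of Ostrowski and Schneider [14]. It states that if $\mathbf H$ is Hermitian and $\mathbf H\mathbf T+\mathbf T^*\mathbf H$ is positive definite, then $\mathbf T$ has no imaginary eigenvalue, and the number of its eigenvalues in the left half-plane equals the number of negative eigenvalues of $\mathbf H$. By (3.7), the matrices of $[\cdot,\cdot]$ and $T$ satisfy this hypothesis. ∎

## 4 Proofs of the main results

### 4.1 Proof of Theorem 3.1

We apply the argument of Eisenstat, Elman and Schultz [6] in an auxiliary inner product, which is used only in the analysis. Solvability and $\nu(\kappa)=0$ were shown in Sections 3.2 and 3.3, and Lemma 3.8 locates the spectrum. It remains to prove (3.2).

*Step 1.* Put $\alpha=s/(3C_f)\le1$. By Lemma 3.7 and (3.6),

$$\alpha|Qu|^2\le b_\kappa(Qu,Qu)=\langle Su,Qu\rangle .$$

Hence $|Qu|\le|Su|/\alpha$ and $0\le[u,u]\le2|Su|^2/\alpha$. Define

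$$(u,v)_*=\langle u,v\rangle+\alpha^{-2}[u,v].$$

Since $|Su|\le2\Lambda|u|$, this inner product satisfies

$$|u|^2\le\|u\|_*^2\le|u|^2+2\alpha^{-3}|Su|^2\le9\Lambda^2\alpha^{-3}|u|^2. \tag{4.1}$$

*Step 2.* From $T=I+S-Q$ and (3.6),

$$\langle Tu,u\rangle\ge\tfrac23|u|^2-\alpha^{-1}|Su|\,|u|\ge\tfrac16|u|^2-\tfrac12\alpha^{-2}|Su|^2 .$$

Adding $\alpha^{-2}$ times (3.7) and using (4.1), we find

$$(Tu,u)_*\ge\tfrac16\bigl(|u|^2+\alpha^{-2}|Su|^2\bigr)\ge c_1\|u\|_*^2,\qquad c_1=\alpha/12 .$$

Also $|Tu|\le5\Lambda\alpha^{-1}|u|$, so $\|Tu\|_*\le c_2\|u\|_*$ with $c_2=15\Lambda^2\alpha^{-5/2}$.

*Step 3.* These two bounds give $\|I-c_1c_2^{-2}T\|_*\le q_*:=(1-c_1^2/c_2^2)^{1/2}$. By the minimisation property of GMRES,

$$\|r^{(m)}\|_{1,k}\le\|(I-c_1c_2^{-2}T)^mr^{(0)}\|_{1,k}.$$

The norm equivalences (3.6) and (4.1) now yield (3.2). ∎

### 4.2 Proof of Theorem 3.3

Put $K^2=k^2(1+\tau)/(1-\tau)$. Let $V_\infty$ consist of all $v\in H^1_0(\Omega)$ such that $b_k(v,\varphi)=0$ for every Dirichlet eigenfunction $\varphi$ of a slab whose eigenvalue exceeds $K^2$. The following lemma shows that the coarse space inherits these $k$-dependent constraints.

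**Lemma 4.1.** *In the setting of Theorem 3.3, let $v_h\in V_0$ converge weakly to $v$ in $H^1_0(\Omega)$ along a sequence $h\to0$. Then $v\in V_\infty$.*

*Proof.* Fix $i$. Norms of functions in $\widetilde V_i$ are taken over $\Omega_i^c$, and $o(1)$ refers to $h\to0$ with $k$ fixed.

*Step 1.* Suppose that $e\in\widetilde V_i$ vanishes at the nodes inside $D_i$. Then $\|e\|\le Ch\|\nabla e\|$. The function $\Xi_ie$ is nonzero only at interface nodes and equals $e/2$ on $D_i$. On the uniform triangulation, a function that is nonzero only at the nodes of one grid plane has the same Dirichlet energy on both sides of that plane. Hence $\|\nabla\Xi_ie\|^2=\frac12\|\nabla e\|_{D_i}^2$, and for small $h$

$$\|e\|_{1,k}^2\le2b_i(e,e),\qquad \|\Xi_ie\|_{1,k}^2\le\bigl(\tfrac12+o(1)\bigr)b_i(e,e). \tag{4.2}$$

In particular $b_i$ is positive definite on $\ker\Xi_i$.

For any $p\in\widetilde V_i$ we may take $e=p-\Xi_ip$. This gives $\|p\|\le\|\Xi_ip\|+Ch(\|\nabla p\|+\|\nabla\Xi_ip\|)$, and so

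$$b_i(p,p)\ge\tfrac12\|\nabla p\|^2-(1+o(1))\|\Xi_ip\|_{1,k}^2 .$$

Thus $X_i\ge-1-o(1)$. Since $\tau<1$, every $y\in Z_i$ satisfies

$$\|X_iy\|_{1,k}\le(1+o(1))\|y\|_{1,k},\qquad \|\mathcal E_iy\|_{1,k}\le C\|y\|_{1,k}. \tag{4.3}$$

*Step 2.* Write $v_h=\sum_jq_j$ with $q_j\in Z_j$, and put $y=X_iq_i$. We show that $y$ is bounded. The function $e=\mathcal E_iq_i-v_h|_{\Omega_i^c}$ vanishes at the nodes inside $D_i$. By (2.2),

$$b_i(e,e)=(y,\Xi_ie)_{1,k}-b_i(v_h,e),$$

$$\|y\|_{1,k}^2=b_i(\mathcal E_iq_i,\mathcal E_iy)=(X_iy,\Xi_ie)_{1,k}+b_i(v_h,\mathcal E_iy).$$

Inserting (4.2) and (4.3) gives

$$b_i(e,e)^{1/2}\le\bigl(2^{-1/2}+o(1)\bigr)\|y\|_{1,k}+C\|v_h\|_{1,k},$$

$$\|y\|_{1,k}\le\bigl(2^{-1/2}+o(1)\bigr)b_i(e,e)^{1/2}+C\|v_h\|_{1,k}.$$

Together these imply $\|y\|_{1,k}\le C\|v_h\|_{1,k}$ for small $h$.

*Step 3.* Let $y_m=(I+X_i)^my$. For small $h$ the norm of $I+X_i$ on $Z_i$ is at most $1+\tau$, so $\|y_m\|_{1,k}\le C(1+\tau)^m$. Along a subsequence, each $y_m$ converges weakly to some $y_m^\infty\in H^1_0(D_i)$ obeying the same bound.

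Apply (2.3), with $\theta=1$, to the interpolants of a function $z\in C_c^\infty(D_i)$, and pass to the limit. Since $q_i=v_h$ at the nodes inside $D_i$, we obtain

$$(y_0^\infty,z)_{1,k}=b_k(v,z),\qquad (y_{m+1}^\infty,z)_{1,k}=2a(y_m^\infty,z).$$

By density we may take for $z$ a Dirichlet eigenfunction $\varphi$ of $D_i$, with eigenvalue $\omega^2$. Then

$$(y_m^\infty,\varphi)_{1,k}=\Bigl(\frac{2\omega^2}{\omega^2+k^2}\Bigr)^mb_k(v,\varphi).$$

If $\omega>K$, the quotient exceeds $1+\tau$. Letting $m\to\infty$ forces $b_k(v,\varphi)=0$. ∎

*Proof of Theorem 3.3.* We proceed in four steps.

*Step 1.* Let $\mathcal N$ be the number of Dirichlet eigenvalues of $\Omega$ below $\kappa^2$. As $\kappa^2$ is not an eigenvalue, $n(\kappa)=\mathcal N$ and $\beta(\kappa)>0$ for small $h$.

Let $n_\infty$ be the largest dimension of a subspace of $V_\infty$ on which $b_\kappa\le0$. Suppose that $n_0(\kappa)\ge m$ along a sequence $h\to0$. Choose $L^2$-orthonormal bases of $m$-dimensional negative subspaces of $V_0$. They are bounded in $H^1$. By Rellich's theorem and Lemma 4.1, a subsequence converges to an orthonormal family in $V_\infty$. By lower semicontinuity, $b_\kappa\le0$ on its span. Hence

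$$\nu(\kappa)\ge\mathcal N-n_\infty\qquad\text{for small }h .$$

*Step 2.* Expand $v\in H^1_0(\Omega)$ in the orthonormal sine basis of the transverse variables, indexed by $j'\in\mathbb N^{d-1}$. The form $b_\kappa$ decouples, and it is positive on the components with $\pi|j'|>\kappa$. Consider any other component $f(x_1)$, and put $\kappa_1=(\kappa^2-\pi^2|j'|^2)^{1/2}$. Our assumption on $\kappa$ gives $\sin\kappa_1H\ne0$.

Write $f=f_0+\sum_\varphi c_\varphi\varphi$. Here $f_0$ solves $f_0''+\kappa_1^2f_0=0$ in each slab and agrees with $f$ at the points $iH$. The $\varphi$ are the slab modes $\sqrt{2/H}\sin\xi x$, in the local coordinate $x$, with $\xi\in(\pi/H)\mathbb N$. Put $\omega_\varphi^2=\xi^2+\pi^2|j'|^2$.

The energy of $f_0$ is a tridiagonal form in the interface values, with diagonal $2\kappa_1\cot\kappa_1H$ and off-diagonal $-\kappa_1/\sin\kappa_1H$. Let $\hat f_r$ be the orthonormal discrete sine transform of these values. The contribution of $f$ to $b_\kappa(v,v)$ is then

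$$\sum_{r=1}^{N-1}\sigma_r\hat f_r^2+\sum_\varphi(\omega_\varphi^2-\kappa^2)c_\varphi^2,\qquad \sigma_r=2\kappa_1\,\frac{\cos\kappa_1H-\cos r\pi H}{\sin\kappa_1H}. \tag{4.4}$$

The total number of negative coefficients in (4.4), over all $j'$, is $\mathcal N$.

Now let $v\in V_\infty$ and $\Delta=k^2-\kappa^2$. For $\omega_\varphi>K$ the constraint reads $(\omega_\varphi^2-k^2)c_\varphi=\Delta\,(f_0,\varphi)$. If $f_-$ and $f_+$ are the values of $f$ at the two ends of the slab, integration by parts gives

$$(\omega_\varphi^2-\kappa^2)(f_0,\varphi)=\sqrt{2/H}\;\xi\,(f_--f_+\cos\xi H).$$

So these $c_\varphi$ are determined by the interface values. For $K<\xi\le2K$ we have $K^2<\omega_\varphi^2\le5K^2$, and therefore

$$(\omega_\varphi^2-\kappa^2)c_\varphi^2\ge\frac{2\Delta^2}{125HK^4}\,(f_--f_+\cos\xi H)^2 .$$

We may assume $KH\ge2\pi$. This range of $\xi$ then contains at least $KH/(4\pi)$ disjoint pairs of consecutive values. Within a pair, $\cos\xi H$ takes both values $\pm1$, so the squares add up to $2(f_-^2+f_+^2)$. Summing over the slabs, the modes with $\omega_\varphi>K$ contribute at least $\eta\sum_r\hat f_r^2$ to (4.4), where

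$$\eta=\frac{\Delta^2}{200K^3}\le\frac{k}{200}.$$

On $V_\infty$ the form (4.4) is thus bounded below by the diagonal form with coefficients $\sigma_r+\eta$ and $\omega_\varphi^2-\kappa^2$, $\omega_\varphi\le K$. Its variables determine $f$. It follows that

$$\mathcal N-n_\infty\ge\#\{(j',r):\ -\eta<\sigma_r<0\}. \tag{4.5}$$

*Step 3.* Put $R=\kappa/\pi$ and $\ell=\eta/(3\pi^2H)$. We claim that the right-hand side of (4.5) is at least the number of $j=(j_1,j')\in\mathbb N^d$ with

$$j_1\ge R/2,\qquad |\sin\pi j_1H|\ge\tfrac12,\qquad 0<R^2-|j|^2<\ell. \tag{4.6}$$

For such a $j$, set $\psi=\pi j_1H$ and $t=\kappa_1H-\psi>0$. Then

$$\kappa_1t\le(\kappa_1^2-\pi^2j_1^2)H<\eta/3,$$

and $t<\frac14$ because $\kappa_1\ge k/4$. There is a unique $r\in\{1,\dots,N-1\}$ with $\cos r\pi H=\cos\psi$, and

$$\sigma_r=-4\kappa_1\sin(t/2)\,\frac{\sin(\psi+t/2)}{\sin(\psi+t)}.$$

The last quotient lies in $(0,\frac32]$, so $-\eta<-3\kappa_1t\le\sigma_r<0$.

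For fixed $j'$, all these $\psi$ lie in $(\kappa_1H-\frac14,\kappa_1H)$. The sine does not vanish there, so the cosine is injective. Different $j_1$ therefore give different $r$, which proves the claim.

*Step 4.* We count the solutions of (4.6). We have $c\zeta k\le\ell\le kN$. Put $R_1=\min\{\ell,R\}/8$. Condition (3.3) gives $\zeta k\ge C^2\sqrt{kN}$, and $k\ge CN$ by hypothesis. For large $C$ we thus have $R_1^2\ge8kN$.

The condition $R_1^2/2\le R^2-j_1^2\le R_1^2$ defines an interval of length at least $R_1^2/(4R)\ge N$, on which $j_1\ge R/2$. Among any $N$ consecutive integers, at least $N/3$ satisfy $|\sin\pi j_1H|\ge\frac12$. This gives at least $R_1^2/(24R)$ choices of $j_1$.

If $d=3$, choose any integer $1\le j_3\le R_1/2$. If $d=2$, put $j_3=0$. Then $z=R^2-j_1^2-j_3^2$ lies in $[R_1^2/4,R_1^2]$ and exceeds $\ell$. The interval $(\sqrt{z-\ell},\sqrt z)$ has length at least $\ell/(2R_1)\ge4$, so it contains at least $\ell/(4R_1)$ integers $j_2$.

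In total, (4.6) has at least

$$c\,\frac{\ell}{k}\,R_1^{d-1}\ge c\,k^{d-1}\min\{\zeta,\zeta^d\}$$

solutions. This proves (3.4). The statement about $T$ follows from Lemma 3.8. ∎

### 4.3 Proof of Proposition 3.4

We use the Turán–Nazarov inequality [13]. If $f$ is a trigonometric polynomial with $n$ terms and $B$ is a subset of the circle with positive measure, then $\sup|f|\le(C/|B|)^{n-1}\sup_B|f|$. Take for $B$ the half of an interval $(0,a)$ on which $|f|$ is smallest. For $f$ of degree at most $m$, with $m\ge1$, this gives

$$\|f\|_{L^2(0,\pi)}\le e^{Cm}\|f\|_{L^2(0,a)}, \tag{4.7}$$

where $C$ depends only on a lower bound for $a\in(0,\pi]$.

*Step 1.* Let $m=\lceil C_0kH\rceil$ and $g=\lfloor k/(2\pi\sqrt d\,m)\rfloor$. If $H$ is small in terms of $C_0$, then $1\le g\le k$ and $c\le gH\le1$. The $m^d$ functions

$$\prod_{r=1}^d\sin(\pi gj_rx_r),\qquad 1\le j_r\le m,$$

are Dirichlet eigenfunctions of $\Omega$ with eigenvalues at most $k^2/4$. By the dimension hypothesis, some combination $u$ of them with $\|u\|=1$ is orthogonal to $V_0$ in $L^2((0,H)^d)$. Rescale by $\pi g$ and apply (4.7) in each variable. This yields

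$$\operatorname{dist}_{L^2}(u,V_0)^2\ge\|u\|_{(0,H)^d}^2\ge g^{-d}e^{-Cm}\ge k^{-d}e^{-CkH}. \tag{4.8}$$

*Step 2.* Let $u_j$, $j\in\mathbb N^d$, be the normalised sine basis of $L^2(\Omega)$, and put $d_j=\operatorname{dist}_{L^2}(u_j,V_0)$. Let $w_1,w_2,\dots$ be $L^2$-orthonormal eigenvectors of $a$ on $V_0$ for its eigenvalues below $k^2$. Then

$$\int_0^k2\kappa\,n_0(\kappa)\,d\kappa=-\sum_rb_k(w_r,w_r)=\sum_j(k^2-\pi^2|j|^2)\sum_r(w_r,u_j)^2\le\sum_j(k^2-\pi^2|j|^2)_+(1-d_j^2).$$

As $h\to0$, the integral $\int_0^k2\kappa\,n(\kappa)\,d\kappa$ tends to $\sum_j(k^2-\pi^2|j|^2)_+$. Moreover $\sum_{\pi|j|\le k/2}d_j^2\ge\operatorname{dist}_{L^2}(u,V_0)^2$. Hence, by (4.8),

$$\liminf_{h\to0}\int_0^k2\kappa\,\nu(\kappa)\,d\kappa\ge\tfrac34\,k^{2-d}e^{-CkH}.$$

The integrand is at most $2k^{d+1}$ and vanishes where $\nu(\kappa)=0$. Since $1-2d\ge-5$, the proposition follows. ∎
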